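# Equivariant Diffusion Can Have an Exponentially Long Generalization Regime, Even with Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry can slow some parameter directions of a frozen-feature denoiser more than others. Whether it can keep a fully trained diffusion model from copying its data has remained open. We show that it can, for data with bounded amplitudes and random phases, group actions whose phase-dependent invariants have high degree $k$, and a continuous-time sampler stopped at a positive noise level. At a fixed stopping level, no equivariant architecture with polynomially bounded output and gradient moments can overfit within $e^{\Omega(k)}$ noisy full-batch gradient steps. Orbit-averaged two-layer networks cannot overfit under any optimizer until their size reaches $e^{\Omega(k)}$. The degree is linear in the dimension $d$ for cyclic and circle groups with random, exponentially large frequencies. It is linear in the number of vertices for permutations acting on a constructed family of weighted graphs. For the cyclic and circle groups, a fixed sample size and a specified initialization, one two-layer network copies at every training time $\tau\ge1$, while its orbit average generalizes throughout $[1,e^{\Omega(d)}]$. For these two groups, under the Learning With Errors assumption, no polynomial-time algorithm can make an efficient equivariant predictor overfit.

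## 1 Introduction

A diffusion model that minimizes its training loss reproduces the training set. An equivariant model that does so reproduces the orbits of the training set (Kamb & Ganguli, 2025). Symmetry therefore does not remove memorization from the optimum, but it may change how long training takes to get there.

Anonymous (2027) asked whether symmetry enlarges the *generalization regime*, the period in which a model has learned the distribution and does not yet copy. That paper proves a selective delay for frozen invariant features, at one noise level, with a projected target. Its two times measure parameter convergence, and in its cyclic family the gain is bounded by a constant depending on the activation. It leaves open three extensions: learned equivariant features, the full score across noise levels, and the connection to actual generalization and memorization.

We address all three, and the delay we obtain is exponential. Training sees a sample only through a noisy version of its orbit. An orbit can occupy an exponentially small part of the data distribution and still share all its low-degree moments. Gaussian noise suppresses the higher-degree differences, so training cannot tell the orbit from the distribution. Fitting the training loss then forces the model to generate points far from every training orbit.

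**Contributions.** We study data with amplitudes in $[1,2]$ and uniformly random phases or signs. Let $k$ be the lowest degree of an invariant monomial that depends on the phases. The stopping noise level is a fixed constant, except in item 3.

1. **A matched separation.** Take cyclic or circle groups with random frequencies and a fixed number of samples with common amplitudes. We train both layers of a polynomial-width network by gradient flow, with and without orbit averaging, from a shared and partly data-dependent initialization. The base network copies for all $\tau\ge1$. The averaged network samples the noised data law for all $1\le\tau\le e^{cd}$ (Theorem 5.2).
2. **A criterion for compact groups.** Averaged two-layer networks need size $e^{\Omega(k)}$ to overfit, up to polynomial factors (Theorem 5.3). Arbitrary equivariant architectures with bounded moments need that many noisy full-batch gradient steps (Theorem 5.4). Both bounds apply to permutation-equivariant models on a family of weighted graphs (Corollary 5.6).
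3. **A result for every efficient algorithm.** For the cyclic and circle groups, assume Learning With Errors. Even at inverse-polynomial stopping noise, training as well as polynomial time allows forces copying without symmetry and rules it out with symmetry (Theorem 5.8, Corollary 5.9).

**Organization.** Section 2 discusses earlier work. Sections 3 and 4 fix the loss, the data and the groups. Section 5 states the results and Section 6 their limits. Proofs are in the appendices.

## 2 Related Work

**Diffusion learning dynamics.** Bonnaire et al. (2025) identify a memorization time that grows linearly with the sample size. Latourelle-Vigeant et al. (2026) and Urfin et al. (2026) analyze the passage from generalization to memorization in the lazy regime. These time scales come from the spectrum of a particular model. The time scale in Theorem 5.4 comes from the group, the data and the noise.

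**Symmetry in diffusion models.** Chen et al. (2024) prove statistical gains from equivariance and relate equivariant training to augmentation. Kamb & Ganguli (2025) identify the equivariant optimum as the score of the training orbits. Zhou et al. (2026) show that canonicalization removes the resulting mixture structure. In our setting the equivariant optimum is at total variation distance $1-o(1)$ from the data law, so the gain goes beyond what augmentation supplies at the optimum.

**Computational hardness.** Kiani et al. (2024) prove query lower bounds for supervised learning of invariant networks, and Song (2024) proves cryptographic hardness of score estimation. The closest work is Montanari & Vu (2025). They show that an intractable denoising problem can make diffusion sampling fail, and they list random linear codes as an example. We place the intractable problem in the *empirical* score while the population score stays easy. Hardness then yields a guarantee of correct sampling.

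**Borrowed techniques.** Moment matching of noisy orbits comes from multi-reference alignment (Bandeira et al., 2020), and Lemma B.1 is a Gaussian relative of "bounded independence plus noise" (Haramaty et al., 2018). Theorem 5.4 uses the Fourier method for statistical queries (Blum et al., 1994) and its noisy-gradient form (Abbe & Sandon, 2023). The fitting phase uses random Fourier features and lazy training (Rahimi & Recht, 2007; Chizat et al., 2019). The lattice reduction adapts the modulus–dimension trade of Brakerski et al. (2013). The graphs combine ideas of Cai et al. (1992) and Sipser & Spielman (1996).

## 3 Preliminaries

**Notation.** Asymptotics refer to $d\to\infty$. The constants $c,C>0$ and the polynomials $\mathrm{poly}(d)$ may depend on fixed parameters and may change between occurrences.

### 3.1 Diffusion denoising

Let $\alpha_t=e^{-t}$ and $\Delta_t=1-e^{-2t}$. For a compactly supported law $R$ on $\mathbb R^D$, let $R_t$ be the law of $X_t=\alpha_tX+\sqrt{\Delta_t}\,\xi$, where $X\sim R$ and $\xi$ is an independent standard Gaussian vector. Write $S_R(\cdot,t)=\nabla\log R_t$.

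Fix a stopping level $t_0\in(0,1/4]$ and the horizon $T=d$. A *predictor* is a measurable map $f:\mathbb R^D\times[t_0,T]\to\mathbb R^D$ of at most linear growth. Up to an additive constant, its denoising score matching loss is

$$L_R(f)=\int_{t_0}^T\mathbb E\Big[\|f(X_t,t)\|^2+\frac{2\langle f(X_t,t),\xi\rangle}{\sqrt{\Delta_t}}\Big]dt. \tag{1}$$

Put $\|f\|_R^2=\int_{t_0}^T\mathbb E\|f(X_t,t)\|^2dt$ and $\Lambda=TD/\Delta_{t_0}$. The identity $S_R(X_t,t)=-\mathbb E[\xi\mid X_t]/\sqrt{\Delta_t}$ gives

$$L_R(f)=\|f-S_R\|_R^2+L_R^*,\qquad L_R^*=-\|S_R\|_R^2\in[-\Lambda,0]. \tag{2}$$

The sampler starts from $Y_0\sim\mathcal N(0,I)$ and follows $dY_u=(Y_u+2f(Y_u,T-u))\,du+\sqrt2\,dB_u$. Let $\pi_f$ be the law of $Y_{T-t_0}$. The standard Girsanov bound (Chen et al., 2023), with convexity of KL for the initialization error, states

$$\mathrm{KL}(R_{t_0}\|\pi_f)\le L_R(f)-L_R^*+e^{-2T}\big(D+\mathbb E\|X\|^2\big). \tag{3}$$

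### 3.2 Group actions and orbit averaging

Let $G\subseteq O(D)$ be compact. A predictor is *equivariant* if $f(gy,t)=gf(y,t)$ for all $g\in G$. The Haar average

$$(\mathrm{Avg}_Gf)(y,t)=\int_Gg^{-1}f(gy,t)\,dg$$

is equivariant. If $R$ is $G$-invariant, $\mathrm{Avg}_G$ is a contraction for $\|\cdot\|_R$. The loss of an equivariant predictor on a sample $x$ equals its loss on $gx$.

## 4 Problem Setup

### 4.1 Data with random phases

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and write $\mathbb R^D=E\oplus E^\perp$ with $E=\mathbb F^d$. The group $H=\{h\in\mathbb F^d:|h_j|=1\}$ acts on $E$ by coordinatewise multiplication. Fix an offset $x_0\in E^\perp$. Only the graph example uses $E^\perp\neq\{0\}$. The training samples are

$$x^\nu=x_0+z^\nu,\qquad z^\nu\in E,\quad 1\le|z_j^\nu|\le2,\quad\nu=1,\dots,n.$$

We assume that $n$, $D$ and $\|x_0\|$ are at most $\mathrm{poly}(d)$. Take independently a uniform index $\nu$ and Haar elements $g\in G$, $h\in H$. We compare three laws:

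- the *training law* $\hat P$ of $x^\nu$;
- the *orbit law* $P$ of $gx^\nu$;
- the *phase-randomized law* $Q$ of $g(x_0+hz^\nu)$.

For an amplitude vector $a\in[1,2]^d$, let $\mu_a$ be the law of $g(x_0+ha)$. When $G\subseteq H$, this is the random phase model of texture synthesis (Galerne et al., 2011). If the samples come from $\mu_a$ with $a$ unknown, then $Q=\mu_a$ and $L_Q$ is the test loss. We may drop the factor $g$ from each sample because an equivariant loss ignores it. If the samples are i.i.d. from a mixture $\mu$ of $J$ such laws, only the mixture weights are estimated, and $\mathbb E\,\mathrm{TV}(Q,\mu)\le\sqrt{J/n}$.

### 4.2 The degree of a symmetry

Let $\Gamma$ be the closed subgroup of those $h\in H$ for which some $g\in G$ fixes $x_0$ and acts on $E$ as $h$. Assume $\Gamma\ne H$.

The characters of $H$ are $\chi_m(h)=\prod_jh_j^{m_j}$, with $m\in\mathbb Z^d$ in the complex case and $m\in\{0,1\}^d$ in the real case. Let $\Gamma^\perp$ be the set of nonzero $m$ with $\chi_m\equiv1$ on $\Gamma$. The *degree* of the symmetry is

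$$k=\min\{\|m\|_1:m\in\Gamma^\perp\}.$$

Every $G$-invariant polynomial of degree below $k$ is then constant on $x_0+Hz^\nu$.

### 4.3 Cyclic and circle groups

Take $\mathbb R^D=\mathbb C^d$ and $q=2^{\lfloor d/100\rfloor}$. Draw frequencies $w$ uniformly from $\{0,\dots,q-1\}^d$, and put

$$g_\varphi=\mathrm{diag}\big(e^{2\pi iw_1\varphi},\dots,e^{2\pi iw_d\varphi}\big).$$

This map translates a periodic signal with $d$ spectral lines. We write $G_w$ for either the cyclic group $\{g_\varphi:\varphi\in q^{-1}\mathbb Z\}$ or the circle group $\{g_\varphi:\varphi\in\mathbb R\}$.

Call an output a *copy* if it lies in

$$\mathcal C=\{y:\|y-\alpha_{t_0}gx^\nu\|\le\|y\|\text{ for some }g\in G_w,\ \nu\le n\}.$$

This test is permissive. It flags any point at least as close to a shifted training signal as to the origin.

**Lemma 4.1** (proof in Appendix A). *There is an absolute constant $\kappa>0$ such that $G_w$ has degree $k\ge\kappa d$ with probability $1-e^{-\Omega(d)}$. For every $w$, uniformly in $t_0\le1/4$,*

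$$\hat P_{t_0}(\mathcal C)=P_{t_0}(\mathcal C)=1-e^{-\Omega(d)},\qquad Q_{t_0}(\mathcal C)=e^{-\Omega(d)}.$$

Thus the exact minimizer of the training loss copies, with or without equivariance.

## 5 Main Results

We first reduce generalization to a gap between two losses. We then treat a matched pair of networks, general compact groups, and arbitrary efficient algorithms.

### 5.1 The generalization regime

The *generalization regime* of a training path $(f_\tau)$ is the set of times at which $\mathrm{TV}(\pi_{f_\tau},Q_{t_0})=o(1)$. We measure overfitting by

$$\mathrm{gap}(f)=|L_P(f)-L_Q(f)|.$$

For equivariant $f$, the first term is the training loss $L_{\hat P}(f)$. For other $f$, it is the training loss under data augmentation.

**Proposition 5.1** (Fitting implies generalization). *Let $f$ be equivariant, with $L_{\hat P}(f)\le L_Q^*+\varepsilon$ and $\mathrm{gap}(f)\le\delta$, where $\varepsilon,\delta\ge0$. For large $d$,*

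$$\mathrm{TV}(\pi_f,Q_{t_0})\le\sqrt{(\varepsilon+\delta)/2}+e^{-d/2}.$$

*Proof.* We have $L_Q(f)-L_Q^*\le\varepsilon+\delta$. Apply (3) and Pinsker's inequality. ∎

### 5.2 Cyclic group case

Let $G=G_w$. Consider

$$f^{\rm base}_\theta(y,t)=\sum_{i=1}^pA_i\cos(\langle u_i,y\rangle+v_it+b_i),\qquad f_\theta^{\rm avg}=\mathrm{Avg}_Gf_\theta^{\rm base},$$

where $A_i\in\mathbb R^D$, $W_i=(u_i,v_i,b_i)$ and $\theta=(A,W)$. Each model trains all its parameters by $\dot\theta=-\nabla_\theta L_{\hat P}(f_\theta)$.

The two models share their initialization, with $A=0$. Each neuron independently picks one of $d+1$ subspaces uniformly: a complex coordinate line, or the real span of the training samples. The coordinates of $u_i$ in an orthonormal basis of that subspace, and $v_i$, are independent standard Cauchy variables. The bias is uniform on $[0,2\pi]$. The neurons in the sample span give both models direct access to the training set.

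**Theorem 5.2** (Matched separation, proof in Appendix C). *Fix $n$ and $t_0$. Let $G_w$ have degree $k\ge\kappa d$, and let the samples have a common amplitude vector $a$ and arbitrary phases. Take width $p=d^C$ for a sufficiently large integer $C$. With probability $1-o(1)$ over the initialization,*

$$\sup_{\tau\ge1}\mathrm{TV}\big(\pi_{f^{\rm base}_{\theta(\tau)}},\hat P_{t_0}\big)=o(1),\qquad\sup_{1\le\tau\le e^{cd}}\mathrm{TV}\big(\pi_{f^{\rm avg}_{\theta(\tau)}},(\mu_a)_{t_0}\big)=o(1).$$

*On these time ranges, the base model copies with probability $1-o(1)$ and the averaged model with probability $o(1)$.*

*Remark.* The base model's generalization regime lies inside $[0,1)$, while the averaged model's contains $[1,e^{cd}]$. The large width makes the initial fitting phase lazy. The proof does not require the features to stay near their initial values afterwards.

### 5.3 Compact group case

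We return to the general setting of Section 4.1. A *branch of rank $r$* is a predictor $\beta(y,t)=\phi(U_ty,t)$, where $U_t$ is linear of rank at most $r$ and $\phi$ is arbitrary. Its *size* is $|\beta|=\sup_{y,t}\|\beta(y,t)\|/(1+\|y\|)$. A neuron is a branch of rank one. A deep subnetwork with $r$ first-layer units is a branch of rank $r$.

**Theorem 5.3** (Any optimizer, proof in Appendix B). *There is $c=c(t_0)>0$ with the following property. For every training set and all branches $\beta_1,\dots,\beta_p$ of rank at most $ck$,*

$$\mathrm{gap}\Big(\mathrm{Avg}_G\sum_i\beta_i\Big)\le\mathrm{poly}(d)\Big(1+\sum_i|\beta_i|\Big)^2e^{-ck}.$$

*Remark.* A two-layer network with a Lipschitz activation has total size at most $CT(p+\|\theta\|^2)$. Suppose its width, its initial norm and each update are polynomially bounded. Then a constant gap takes $e^{\Omega(k)}/\mathrm{poly}(d)$ steps. This covers, for example, clipped SGD with any batch size and data-dependent initialization.

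The next result removes the restriction on the architecture. Fix amplitude vectors $a^\nu$, and let $z^\nu=h^\nu a^\nu$ with independent Haar phases $h^\nu\in H$.

**Assumptions.** Let $f_\theta$, $\theta\in\mathbb R^p$, be any equivariant family for which (1) can be differentiated under the expectation. Write $J_\theta=\partial_\theta f_\theta$. Suppose that on a set $\Theta$ of allowed parameters,

$$\int_{t_0}^T\mathbb E_{Q_t}\big[(1+\|f_\theta\|^2)(1+\|f_\theta\|^2+\|J_\theta\|_{\rm F}^2)\big]dt\le B^2. \tag{4}$$

A *noisy gradient method* picks $\theta_0,\dots,\theta_M\in\Theta$ adaptively. After picking $\theta_j$, it receives $\nabla L_{\hat P}(f_{\theta_j})+\gamma\zeta_j$, with independent $\zeta_j\sim\mathcal N(0,I_p)$. It may use unlimited computation. The family and the method may depend on $G$ and on the amplitudes, but the phases enter only through these answers.

For a noise level $s>0$, define

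$$\lambda_s=\max_\nu\max_{m\in\Gamma^\perp}\mathbb E\,\Big|\mathbb E\big[\chi_m(h)\mid\alpha_sha^\nu+\sqrt{\Delta_s}\,\xi\big]\Big|^2, \tag{5}$$

with $h$ Haar on $H$. This measures how much of an invariant phase combination survives the noise.

**Theorem 5.4** (Any architecture, proof in Appendix D). *Let $0<s<t_0$ and*

$$\eta=\frac{8(M+1)TDB^2}{\Delta_{t_0-s}}\cdot\frac{\lambda_s}{n}.$$

*The joint law of the phases and the iterates is within total variation $\sqrt\eta/(2\gamma)$ of the one obtained by training on $L_Q$. For every $\delta>0$,*

$$\mathbb P\Big(\max_{j\le M}\mathrm{gap}(f_{\theta_j})>\delta\Big)\le\frac{\eta}{\delta^2}+\frac{\sqrt\eta}{2\gamma}.$$

*Moreover, $\lambda_s\le e^{-c(s)k}$ for some $c(s)>0$.*

*Remark.* Take $s=t_0/2$ and $k\ge C\log d$. Then $M$, $B$ and $1/\gamma$ may all be as large as $e^{c'k}$, for a small $c'>0$. With high probability, every iterate with training loss at most $L_Q^*+o(1)$ generalizes. The number of parameters enters only through $B$.

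The quantity $\lambda_s$ cannot be replaced by a substantially smaller one in the first conclusion.

**Proposition 5.5** (Sharpness, proof in Appendix D). *Let $\mathbb R^D=\mathbb C^d$ and $G\subseteq H$, with common amplitudes, and let $t_0<t_1\le T$. Some one-parameter equivariant family satisfies (4) at $\theta=0$ with $B^2\le CT\log(e/\lambda_{t_1})$. At that point its gradient for $L_Q$ is zero, and its gradient for $L_{\hat P}$ has root mean square at least $(t_1-t_0)\sqrt{2\lambda_{t_1}/n}$.*

Averaging about $n\gamma^2/((t_1-t_0)^2\lambda_{t_1})$ answers therefore brings a phase-dependent signal up to the noise level. High degree also occurs for a standard group.

**Corollary 5.6** (Graphs, proof in Appendix E). *For $N$ divisible by $2^{12}$, let $G=S_N$ act on symmetric $N\times N$ matrices by relabeling vertices. There are $E$ and $x_0$ with $d=\Theta(N)$ and $k=\Theta(N)$ such that $\mathrm{TV}(P_{t_0},Q_{t_0})=1-o(1)$ for every training set. On these weighted graphs, Theorems 5.3 and 5.4 hold with exponent linear in $N$, although the equivariant optimum fails to generalize.*

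### 5.4 Arbitrary efficient training

An algorithm that reads the samples directly is outside Theorem 5.4. For the cyclic and circle groups, a standard assumption covers such algorithms too.

**Assumption 5.7** (Learning With Errors). *For every constant $C$ there are a modulus $r^C\le\bar q\le\mathrm{poly}(r)$ and a distribution on integers of absolute value at most $\bar q\,r^{-C}$ with the following property. Let $\mathsf A$ be a uniform matrix over $\mathbb Z_{\bar q}$ with $r$ columns and polynomially many rows. Let $\mathsf u,\mathsf e$ have independent entries from that distribution. Then polynomial-size circuits distinguish $(\mathsf A,\mathsf A\mathsf u+\mathsf e\bmod\bar q)$ from uniform only with advantage $r^{-\omega(1)}$.*

This holds if quantum circuits of polynomial size cannot approximate worst-case shortest lattice vector lengths within any polynomial factor (Regev, 2009; Applebaum et al., 2009).

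Call a predictor *efficient* if it can be evaluated to any inverse-polynomial accuracy in polynomial time and satisfies $\|f(y,t)\|\le\mathrm{poly}(d)(1+\|y\|)$. Real numbers are handled to polynomially many bits. In this subsection, $t_0$ may be any value in $[1/\mathrm{poly}(d),1/4]$.

**Theorem 5.8** (No efficient overfitting, proof in Appendix F). *Under Assumption 5.7, let a randomized polynomial-time algorithm, possibly non-uniform, receive $w$ and output a training set and an efficient predictor $f$. Then, for $G=G_w$,*

$$\mathbb E\,\mathrm{gap}(f)=d^{-\omega(1)}.$$

The algorithm may even choose the training set after seeing the group.

**Corollary 5.9** (Dichotomy). *In the setting of Theorem 5.8, the following hold with probability $1-o(1)$.*

1. *The predictor $S_{\hat P}$ is efficient and minimizes the training loss. Any predictor within $o(1)$ of this loss copies with probability $1-o(1)$.*
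2. *The predictor $S_Q$ is efficient and equivariant, with training loss $L_Q^*$. If the algorithm outputs an equivariant $f$, then $L_{\hat P}(f)\ge L_Q^*-o(1)$. If also $L_{\hat P}(f)\le L_Q^*+o(1)$, then $\mathrm{TV}(\pi_f,Q_{t_0})=o(1)$ and $f$ copies with probability $o(1)$.*

*Proof.* Both $\hat P_t$ and $Q_t$ are mixtures of $n$ explicit product densities, so their scores are efficient. The score $S_Q$ is $H$-equivariant, which gives $L_{\hat P}(S_Q)=L_Q(S_Q)=L_Q^*$. The rest follows from (3), Lemma 4.1, Proposition 5.1 and Markov's inequality applied to Theorem 5.8. ∎

*Remark.* The same effect has a cost when the phases carry real structure. If the true law is a single orbit $G_wx$, near-optimal efficient equivariant training misses it in total variation by $1-o(1)$. Training an unconstrained model on the representative $x$ and applying a random group element to its output has error $o(1)$.

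## 6 Conclusion

Symmetry can make the generalization regime exponentially long, with trained features, the full score and an actual sampler. The relevant property of the group is the degree of the invariants that distinguish a training orbit from fresh data.

The results have clear limits. They protect phases, so sample-specific amplitudes can still be memorized. They need a large group: pigeonholing the characters with exponents in $\{0,1\}$ gives $k\le\log_2|G|+1$ when $|G|<2^d$. The frequencies and graphs are constructed, and the constants are not optimized. We make no claim about molecular data under rigid motions or about discretized samplers, and we report no experiments.

## References

E. Abbe and C. Sandon. Polynomial-time universality and limitations of deep learning. *Comm. Pure Appl. Math.*, 2023.

Anonymous. Equivariant diffusion can have a relatively larger generalization regime than non-equivariant one. Under review at ICLR, 2027.

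B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

A. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, 2020.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

T. Bonnaire, R. Urfin, G. Biroli, and M. Mézard. Why diffusion models don't memorize: The role of implicit dynamical regularization in training. *NeurIPS*, 2025.

Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

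Z. Chen, M. Katsoulakis, and B. Zhang. Equivariant score-based generative models provably learn distributions with symmetries efficiently. arXiv:2410.01244, 2024.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

B. Galerne, Y. Gousseau, and J.-M. Morel. Random phase textures: Theory and synthesis. *IEEE Trans. Image Process.*, 2011.

E. Haramaty, C. H. Lee, and E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.

M. Kamb and S. Ganguli. An analytic theory of creativity in convolutional diffusion models. *ICML*, 2025.

B. Kiani, T. Le, H. Lawrence, S. Jegelka, and M. Weber. On the hardness of learning under symmetries. *ICLR*, 2024.

H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, and T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.

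A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

M. J. Song. Cryptographic hardness of score estimation. *NeurIPS*, 2024.

R. Urfin, T. Bonnaire, G. Biroli, and M. Mézard. First learn, then memorize: The spectral bias of diffusion models. arXiv:2609.35377, 2026.

C. Zhou et al. Rethinking diffusion models with symmetries through canonicalization with applications to molecular graph generation. *ICML*, 2026.

## Appendix Overview

Appendix A contains shared tools. Appendix B proves Theorem 5.3, which Appendix C uses to prove Theorem 5.2. The arguments in Appendices D, E and F use only Appendix A.

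## A Shared Tools

### A.1 The loss depends only on noised data

For $0<s<t_0$, put $y_t=\alpha_{t-s}y+\sqrt{\Delta_{t-s}}\,\xi'$ and

$$\ell_f(y)=\int_{t_0}^T\mathbb E_{\xi'}\Big[\|f(y_t,t)\|^2+\frac{2\langle f(y_t,t),\xi'\rangle}{\sqrt{\Delta_{t-s}}}\Big]dt.$$

**Lemma A.1.** *We have $L_R(f)=\mathbb E_{R_s}\ell_f$. If $f$ is equivariant, then $\ell_f$ is $G$-invariant.*

*Proof.* Realize $X_t$ as $\alpha_{t-s}X_s+\sqrt{\Delta_{t-s}}\,\xi'$. The total noise $\xi$ and $\xi'$ are jointly Gaussian and independent of $X$, with $\mathbb E[\xi'\mid\xi,X]=\sqrt{\Delta_{t-s}/\Delta_t}\,\xi$. Substituting this into $\mathbb E\,\ell_f(X_s)$ gives (1). Invariance follows by replacing $\xi'$ with $g\xi'$. ∎

### A.2 Tail bounds

Let $h$ be Haar on $H$ and $|z_j|\le2$. For $\omega\in\mathbb R^D$, the variable $\langle\omega,hz\rangle$ is a sum of independent symmetric terms bounded by $2|\omega_j|$. The even moments of each term are at most those of $\mathcal N(0,4|\omega_j|^2)$. Hence

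$$\mathbb E\langle\omega,hz\rangle^{2l}\le\frac{(2l)!}{l!}(2\|\omega\|^2)^l,\qquad\mathbb E\,e^{\langle\omega,\,\alpha_thz+\sqrt{\Delta_t}\xi\rangle}\le e^{2\|\omega\|^2}. \tag{A.1}$$

### A.3 Proof of Lemma 4.1

*Degree.* The circle group contains the cyclic group, so it suffices to treat the latter. Let $K=\lfloor\kappa d\rfloor$ and $0<\|m\|_1\le K$. The residue $\langle m,w\rangle\bmod q$ is uniform on a subgroup of index $\gcd(m_1,\dots,m_d,q)\le K$. It therefore vanishes with probability at most $K/q$.

There are at most $\binom{2d+K}{K}\le(3ed/K)^K$ such $m$. For small $\kappa$ and large $d$, we have $K(3ed/K)^K\le\sqrt q$. A union bound gives $k>K$ with probability at least $1-q^{-1/2}$.

*Copies.* Write $\alpha=\alpha_{t_0}$, so $\alpha^2>0.6$. The condition defining $\mathcal C$ is $\langle y,gx^\nu\rangle\ge\alpha\|x^\nu\|^2/2$. The point $\alpha gx^\nu+\sqrt{\Delta_{t_0}}\xi$ violates it with probability at most $e^{-\alpha^2d/8}$. Since $\mathcal C$ is $G_w$-invariant, $\hat P_{t_0}$ and $P_{t_0}$ give it the same mass.

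Now let $Y\sim Q_{t_0}$. Then $\|Y\|\le5\sqrt d$ except with probability $e^{-d}$. On this event, rounding $\varphi$ to $(qd)^{-1}\mathbb Z$ changes $\langle Y,g_\varphi x^\nu\rangle$ by at most $10\pi$. By (A.1), a Chernoff bound and a union bound,

$$Q_{t_0}(\mathcal C)\le e^{-d}+Cnqd\,e^{-\alpha^2d/32}.$$

This is $e^{-\Omega(d)}$ because $\log q<0.007d$ and $\alpha^2/32>0.018$. ∎

## B Proof of Theorem 5.3

Set $s=t_0/2$, $\alpha=\alpha_s$ and $\Delta=\Delta_s$. Fix a sample $z=z^\nu$. Let $Y^\Gamma$ and $Y^H$ denote $\alpha(x_0+hz)+\sqrt\Delta\,\xi$ with $h$ Haar on $\Gamma$ and on $H$, respectively.

**Lemma B.1.** *There are $c,C>0$, depending only on $t_0$, such that every orthogonal projection $\Pi$ of rank $1\le r\le ck$ satisfies $\mathrm{TV}(\Pi Y^\Gamma,\Pi Y^H)\le Ce^{-ck}$.*

*Proof.* We may subtract the common shift $\alpha x_0$ and assume that $k$ is large. Let $l=\lfloor(k-1)/2\rfloor$ and let $\omega$ lie in the range of $\Pi$.

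For $j\le2l$, the function $h\mapsto\langle\omega,hz\rangle^j$ is a combination of characters $\chi_m$ with $\|m\|_1<k$. Each nontrivial one has mean zero on both $\Gamma$ and $H$. So the first $2l$ moments agree. Taylor's theorem and (A.1) give

$$\big|\mathbb E_\Gamma e^{i\alpha\langle\omega,hz\rangle}-\mathbb E_He^{i\alpha\langle\omega,hz\rangle}\big|\le2\,\frac{(2\|\omega\|^2)^l}{l!}\le2\Big(\frac{2e\|\omega\|^2}{l}\Big)^l.$$

For $\|\omega\|^2\le l/15$ this is at most $2e^{-l}$. For larger $\omega$ we use the trivial bound $2$. The noise multiplies both characteristic functions by $e^{-\Delta\|\omega\|^2/2}$. In both cases, the characteristic functions of the two projections differ by at most

$$2e^{-\Delta l/60}e^{-\Delta\|\omega\|^2/4}.$$

By Fourier inversion, their densities differ everywhere by at most $2e^{-\Delta l/60}(\pi\Delta)^{-r/2}$.

Let $\zeta$ be standard Gaussian on the range of $\Pi$. By (A.1),

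$$\mathbb E\,e^{\|\Pi Y^H\|^2/16}=\mathbb E\,e^{\langle\zeta,Y^H\rangle/\sqrt8}\le\mathbb E\,e^{\|\zeta\|^2/4}=2^{r/2}.$$

Thus $\Pi Y^H$ leaves the ball of squared radius $16l$ with probability at most $2^{r/2}e^{-l}$. That ball has volume at most $(32\pi el/r)^{r/2}$. Integrating the positive part of the density difference gives

$$\mathrm{TV}\le2e^{-\Delta l/60}\Big(\frac{32el}{r\Delta}\Big)^{r/2}+2^{r/2}e^{-l}.$$

This is at most $Ce^{-ck}$ when $r/l$ is below a small constant. ∎

*Proof of the theorem.* Let $f=\mathrm{Avg}_G\sum_i\beta_i$. By Lemma A.1 and the invariance of $\ell_f$, the difference $L_P(f)-L_Q(f)$ is the average over $\nu$ of $\mathbb E\ell_f(Y^\Gamma)-\mathbb E\ell_f(Y^H)$.

The map $\beta_i^g(y,t)=g^{-1}\beta_i(gy,t)$ is a branch with the same rank and size as $\beta_i$. Expand $\ell_f$ and fix $t,\xi',g,g',i,i'$. We obtain terms

$$F(y)=\langle\beta_i^g(y_t,t),\beta_{i'}^{g'}(y_t,t)\rangle\quad\text{or}\quad F(y)=\frac{2\langle\beta_i^g(y_t,t),\xi'\rangle}{\sqrt{\Delta_{t-s}}}.$$

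Each depends on $y$ through a projection of at most twice the branch rank. Each is bounded by $C(1+\|y\|+\|\xi'\|)^2$ times $|\beta_i||\beta_{i'}|$ or $|\beta_i|$, respectively. By Cauchy–Schwarz,

$$|\mathbb EF(Y^\Gamma)-\mathbb EF(Y^H)|\le\big(\mathbb EF(Y^\Gamma)^2+\mathbb EF(Y^H)^2\big)^{1/2}\big(2\,\mathrm{TV}(\Pi Y^\Gamma,\Pi Y^H)\big)^{1/2}.$$

The fourth moments of $Y^\Gamma$, $Y^H$ and $\xi'$ are polynomial in $d$. Apply Lemma B.1, sum over $i,i'$ and integrate over the remaining variables. Halving $c$ gives the claim. ∎

## C Proof of Theorem 5.2

We treat both models together. For the base model let $(R,S)=(\hat P,S_{\hat P})$. For the averaged model let $(R,S)=(P,S_Q)$. In each case the training loss is $L(A,W)=L_R(f_{A,W})$.

For the base model, $L_R(S)=L_{\hat P}^*$. For the averaged model, $L_R(S)=L_Q^*$, because $S_Q$ is $H$-equivariant.

**Step 1: path length.** The loss is smooth, starts at zero and is at least $-\Lambda$. Since $\frac{d}{d\tau}L=-\|\dot\theta\|^2$, the flow exists for all time and

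$$\|\theta(\tau)-\theta(0)\|^2\le\tau\Lambda. \tag{C.1}$$

**Step 2: a comparator of small norm.** Let $\Pi_0$ project onto the sample span, and let $\Pi_1,\dots,\Pi_d$ project onto the complex coordinate lines. Both targets have the form $(\alpha_t\mathbb E[X\mid X_t=y]-y)/\Delta_t$. Under $\hat P$ the conditional mean depends only on $\Pi_0y$. Under the product law $Q=\mu_a$ it acts coordinatewise. In both cases,

$$S(y,t)=\sum_{j=0}^dF_j(\Pi_jy,t),$$

where each $F_j$ has at most $n+2$ real arguments.

The posterior weight of $x$ is proportional to $\exp\big(\alpha_t\langle x,y\rangle/\Delta_t-\alpha_t^2\|x\|^2/(2\Delta_t)\big)$. A derivative of $F_j$ of fixed order is therefore a polynomial in its spatial arguments and in posterior moments of $X$, with coefficients bounded for $t\ge t_0/2$. Since $\|X\|\le2\sqrt d$, it is at most $\mathrm{poly}(d)$ on the box with spatial coordinates in $[-2d,2d]$ and $t\in[t_0/2,2d]$.

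Multiply $F_j$ by a smooth cutoff with bounded derivatives, supported in this box and equal to one when the spatial coordinates lie in $[-d,d]$ and $t\in[t_0,T]$. Call the result $\tilde F_j$, and let $\tilde S=\sum_j\tilde F_j(\Pi_jy,t)$. Then $\tilde S=S$ on $\{\|y\|\le d\}$. The complement has $R_t$-probability $e^{-\Omega(d^2)}$, so $\|S-\tilde S\|_R\le e^{-d}$ for large $d$.

Write $\tilde F_j(x)=\int\hat F_j(\omega)e^{i\langle\omega,x\rangle}d\omega$. Integration by parts gives

$$\|\hat F_j(\omega)\|\prod_l(1+\omega_l^2)\le\Big\|\prod_l(1-\partial_l^2)\tilde F_j\Big\|_{L^1}\le\mathrm{poly}(d).$$

Let $\rho$ be the product Cauchy density and let $b$ be uniform on $[0,2\pi]$. Then

$$\tilde F_j(x)=\mathbb E_{\omega\sim\rho,\,b}\Big[\frac{2\,\mathrm{Re}(\hat F_j(\omega)e^{-ib})}{\rho(\omega)}\cos(\langle\omega,x\rangle+b)\Big].$$

Hence $\tilde S$ is the expectation of one initial neuron times a coefficient vector of norm at most $\mathrm{poly}(d)$. Let $A_i^*$ be the coefficient of neuron $i$ divided by $p$. By independence and Markov's inequality, with probability at least $1-1/d$,

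$$\|A^*\|^2\le\frac{\mathrm{poly}(d)}p,\qquad\|f^{\rm base}_{A^*,W(0)}-S\|_R\le\frac{\mathrm{poly}(d)}{\sqrt p}+e^{-d}. \tag{C.2}$$

These polynomials do not depend on $p$.

**Step 3: both models fit by time one.** The cosine is 1-Lipschitz, so Cauchy–Schwarz gives

$$\|f^{\rm base}_{A^*,W}-f^{\rm base}_{A^*,W(0)}\|_R\le\mathrm{poly}(d)\,\|A^*\|\,\|W-W(0)\|.$$

By (C.1), the second bound in (C.2) remains valid with $W(\tau)$ in place of $W(0)$, for all $\tau\le1$. It passes to the averaged model because $\mathrm{Avg}_G$ contracts $\|\cdot\|_P$ and fixes $S_Q$.

Also $\|S-S_R\|_R^2=L_R(S)-L_R^*\le\Lambda$. For $p=d^C$ with $C$ large, (2) now yields

$$L(A^*,W(\tau))\le L_R(S)+o(1)\qquad(0\le\tau\le1).$$

The loss is convex in $A$, so

$$\frac{d}{d\tau}\frac12\|A(\tau)-A^*\|^2\le L(A^*,W(\tau))-L(A(\tau),W(\tau)).$$

Integrate over $[0,1]$ and use that the loss decreases along the flow. For every $\tau\ge1$,

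$$L(\theta(\tau))\le L_R(S)+o(1)+\tfrac12\|A^*\|^2=L_R(S)+o(1). \tag{C.3}$$

**Step 4: the samplers.** For the base model, (C.3), (3) and Pinsker's inequality give the first claim.

For the averaged model, each neuron is a rank-one branch of size at most $\|A_i\|$. By (C.1), the total size is at most $\sqrt{p\tau\Lambda}$. Theorem 5.3 bounds the gap by $\mathrm{poly}(d)\,\tau\,e^{-c\kappa d}$ for $\tau\ge1$. This is $o(1)$ uniformly for $\tau\le e^{c\kappa d/2}$. Proposition 5.1 and (C.3) give the second claim. Lemma 4.1 gives the copying probabilities. ∎

## D Noisy Gradient Methods

### D.1 Invariant statistics concentrate

**Lemma D.1.** *For every $G$-invariant $F\in L^2(Q_s)$,*

$$\mathbb E_{h^1,\dots,h^n}\big|\mathbb E_{\hat P_s}F-\mathbb E_{Q_s}F\big|^2\le\frac{\lambda_s}{n}\,\mathbb E_{Q_s}F^2.$$

*Proof.* Fix $\nu$ and let $Y^\nu=\alpha_s(x_0+ha^\nu)+\sqrt{\Delta_s}\,\xi$, with $h$ Haar on $H$. The function $u_\nu(h)=\mathbb E[F(Y^\nu)\mid h]$ is $\Gamma$-invariant. Its nonconstant Fourier coefficients are therefore indexed by $\Gamma^\perp$. They equal

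$$\hat u_\nu(m)=\mathbb E\big[F(Y^\nu)\overline{\Psi_m(Y^\nu)}\big],\qquad\Psi_m(y)=\mathbb E[\chi_m(h)\mid Y^\nu=y].$$

Let $H$ act trivially on $E^\perp$. The law of $Y^\nu$ is $H$-invariant and $\Psi_m(h'y)=\chi_m(h')\Psi_m(y)$. Hence the $\Psi_m$ are orthogonal. Their squared norms are at most $\lambda_s$ for $m\in\Gamma^\perp$. Parseval's identity and Bessel's inequality give

$$\mathrm{Var}(u_\nu)=\sum_{m\in\Gamma^\perp}|\hat u_\nu(m)|^2\le\lambda_s\,\mathbb EF(Y^\nu)^2.$$

Finally, $\mathbb E_{\hat P_s}F=n^{-1}\sum_\nu u_\nu(h^\nu)$ is an average of independent terms. By $G$-invariance, its mean is $\mathbb E_{Q_s}F$, and $n^{-1}\sum_\nu\mathbb EF(Y^\nu)^2=\mathbb E_{Q_s}F^2$. ∎

### D.2 Proof of Theorem 5.4

*The gradient is an invariant statistic.* The conditioning argument of Lemma A.1 gives $\nabla L_R(f_\theta)=\mathbb E_{R_s}F_\theta$, where

$$F_\theta(y)=2\int_{t_0}^T\mathbb E_{\xi'}\Big[J_\theta(y_t,t)^\top\Big(f_\theta(y_t,t)+\frac{\xi'}{\sqrt{\Delta_{t-s}}}\Big)\Big]dt.$$

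This function is $G$-invariant. Cauchy–Schwarz, applied to each column, gives $\|\mathbb E[J^\top\xi']\|^2\le D\,\mathbb E\|J\|_{\rm F}^2$. Likewise $|\mathbb E\langle f,\xi'\rangle|^2\le D\,\mathbb E\|f\|^2$. With (4), both $\mathbb E_{Q_s}\|F_\theta\|^2$ and $\mathbb E_{Q_s}\ell_{f_\theta}^2$ are at most $8TDB^2/\Delta_{t_0-s}$.

Apply Lemma D.1 to each coordinate of $F_\theta$ and to $\ell_{f_\theta}$. For every fixed $\theta\in\Theta$,

$$\mathbb E\|\nabla L_{\hat P}(f_\theta)-\nabla L_Q(f_\theta)\|^2\le\frac{\eta}{M+1},\qquad\mathbb E\,\mathrm{gap}(f_\theta)^2\le\frac{\eta}{M+1}. \tag{D.1}$$

*Comparison with an ideal run.* Run the same method on the answers $\nabla L_Q(f_{\theta_j})+\gamma\zeta_j$. Its iterates are independent of the phases, so (D.1) applies to them. Consider the joint laws of the phases, the internal randomness and the first $M$ answers. The chain rule gives

$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})=\sum_{j<M}\frac{\mathbb E_{\rm ideal}\|\nabla L_{\hat P}(f_{\theta_j})-\nabla L_Q(f_{\theta_j})\|^2}{2\gamma^2}\le\frac{\eta}{2\gamma^2}.$$

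Pinsker's inequality gives the first claim. In the ideal run, Markov's inequality and a union bound show that some gap exceeds $\delta$ with probability at most $\eta/\delta^2$. Adding the total variation distance gives the second claim.

*The bound on $\lambda_s$.* The coordinates are independent, so the expectation in (5) equals $\prod_j\psi(m_j,\rho_j)$. Here

$$\psi(m,\rho)=\mathbb E\big|\mathbb E[h^m\mid Y]\big|^2,\qquad Y=\rho h+\xi,$$

refers to one coordinate, and $\rho_j=\alpha_sa_j^\nu/\sqrt{\Delta_s}\le\bar\rho:=2/\sqrt{\Delta_s}$.

A weaker observation can be simulated from a stronger one, so $\psi$ is nondecreasing in $\rho$. The posterior has full support, so $\psi(m,\bar\rho)<1$ for $m\ne0$. This settles the real case.

In the complex case the posterior is a von Mises law. The power series of the modified Bessel functions gives, for $m\ge1$,

$$\big|\mathbb E[h^m\mid Y]\big|=\frac{I_m(\bar\rho|Y|)}{I_0(\bar\rho|Y|)}\le\frac{(\bar\rho|Y|/2)^m}{m!}.$$

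Since $\mathbb E|Y|^{2m}\le(Cm)^m$, we obtain $\psi(\pm m,\bar\rho)\le(C/m)^m$. Hence $\sup_{m\ne0}\psi(m,\bar\rho)^{1/|m|}=e^{-c}<1$. The product is then at most $e^{-c\|m\|_1}\le e^{-ck}$. ∎

### D.3 Proof of Proposition 5.5

Let $m$ attain $\lambda_{t_1}$, and pick $j$ with $m_j\ne0$. Let $\Psi_t$ be the function $\Psi_m$ at noise level $t$, and put $\sigma_t^2=\mathbb E|\Psi_t|^2$. For $t\le t_1$ we have $\sigma_t^2\ge\lambda_{t_1}>0$. Define $f_\theta=\theta v$, where

$$v(y,t)=\mathbf 1_{\{t\le t_1\}}\,\frac{\mathrm{Im}\,\Psi_t(y)}{m_j\sigma_t}\;i\,y_j\,e_j.$$

This field is equivariant because $\Psi_t$ is $G$-invariant. The rotation field $iy_je_j$ is divergence free, and differentiating $\Psi_t$ along it multiplies by $im_j$. So $\mathrm{div}\,v=\mathrm{Re}\,\Psi_t/\sigma_t$ for $t\le t_1$.

The function $\mathbb E[\Psi_t\mid h]$ transforms as $\chi_m$ and therefore equals $\sigma_t^2\chi_m(h)$. Gaussian integration by parts in (1) gives

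$$\partial_\theta L_{\hat P}(f_\theta)\big|_{\theta=0}=2\int_{t_0}^{t_1}\sigma_t\,dt\cdot\frac1n\sum_\nu\mathrm{Re}\,\chi_m(h^\nu).$$

The last average has mean zero and variance $1/(2n)$. This proves both gradient claims.

For the moment bound, split the expectation at $|y_j|^2=C\log(e/\lambda_{t_1})$. Using $|\Psi_t|\le1$ and the Gaussian tail of $y_j$ gives $\mathbb E_{Q_t}\|v\|^2\le C'\log(e/\lambda_{t_1})$. ∎

## E Proof of Corollary 5.6

**Construction.** Let $b=2^{11}$, $\mathbb A=\mathbb Z_2^{11}$ and $N=2bL$. Split the vertices into $L$ left classes and $L$ right classes, each indexed by $\mathbb A$. For each of the $b-1$ nontrivial characters $\chi$ of $\mathbb A$, choose a perfect matching between the left and right classes. This gives $d=(b-1)L$ labeled edges $(u,v,\chi)$.

To such an edge assign the symmetric matrix with entries $\chi(i)\chi(j)/(\sqrt2\,b)$ at positions $((u,i),(v,j))$ and their transposes, and zero elsewhere. These matrices are orthonormal. They are the coordinates of $E=\mathbb R^d$.

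Choose a bijection $\mathrm{lab}$ from pairs (class, element of $\mathbb A$) to $\{1,\dots,N\}$. Let $x_0$ have entry $N\cdot\mathrm{lab}(u,i+j)$ at position $((u,i),(u,j))$, and zero between different classes.

A permutation fixing $x_0$ preserves each class, by the diagonal entries, and preserves $i+j$ within it. So the stabilizer of $x_0$ is the group $\mathbb A^{2L}$ of translations within classes. The translation $(g_u)$ multiplies the coordinate $(u,v,\chi)$ by $\chi(g_u)\chi(g_v)$.

**Degree.** An element of $\Gamma^\perp$ is a nonempty edge set whose characters multiply to the trivial character at every class. The characters at one class are distinct and nontrivial. Each class touched by the set therefore meets at least three of its edges. If it touches $v$ classes, those classes span at least $3v/2$ edges.

Choose the matchings independently and uniformly. A fixed set of $v$ classes has at most $bv$ edges starting from its left classes. Any $e$ of these all end inside the set with probability at most $(v/L)^e$. So the probability that some $v\le L$ classes span at least $3v/2$ edges is at most

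$$\binom{2L}{v}2^{bv}(v/L)^{3v/2}\le\big(2e\,2^b\sqrt{v/L}\big)^v.$$

For a small constant $c_0>0$, this is at most $3^{-v}$ whenever $v\le c_0L$. The sum over $v$ is below one. Some choice of matchings therefore has $k\ge c_0L$, and trivially $k\le d$.

**Separation.** Write $\alpha=\alpha_{t_0}$. Let $\mathcal C'$ be the $S_N$-invariant set of matrices $y$ such that, for some $g\in S_N$ and some $\nu$,

$$\|y/\alpha-gx_0\|_{\max}<N/2,\qquad\langle y,gz^\nu\rangle\ge\alpha\|z^\nu\|^2/2.$$

By invariance, it suffices to consider $Y=\alpha(x_0+hz^{\nu'})+\sqrt{\Delta_{t_0}}\xi$, with $h=1$ under $P$ and $h$ Haar under $Q$.

The entries of $hz^{\nu'}$ are at most $2$ in absolute value, and the entries of $x_0$ are multiples of $N$. With probability $1-o(1)$, the first condition therefore holds exactly for the $b^{2L}$ translations. As in Appendix A.3, $P_{t_0}(\mathcal C')=1-o(1)$, while

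$$Q_{t_0}(\mathcal C')\le o(1)+n\,b^{2L}e^{-\alpha^2d/32}.$$

This tends to zero because $2L\log b<0.008d$. ∎

## F Proof of Theorem 5.8

Set $s=t_0/2$. Suppose that $\mathbb E\,\mathrm{gap}(f)\ge d^{-C_1}$ for a constant $C_1$ and infinitely many $d$.

**Step 1: a gap gives a test.** Suppose we are given $w$, the algorithm's output, and a point $Y$ drawn from either $P_s$ or $Q_s$. Let $\varepsilon=d^{-C_1}/10$.

Both $P$ and $Q$ can be sampled efficiently. Monte Carlo therefore estimates $L_P(f)-L_Q(f)$ with mean absolute error at most $\varepsilon$ in polynomial time. Let $\sigma$ be the sign of the estimate. When the sign is wrong, the estimation error is at least the gap, so

$$\mathbb E\big[\sigma\,(L_P(f)-L_Q(f))\big]\ge\mathbb E\,\mathrm{gap}(f)-2\varepsilon\ge8\varepsilon.$$

Independently, estimate $\ell_f(Y)$ from one uniform $t$ and one $\xi'$. Under either law, this estimate has second moment at most some $K=\mathrm{poly}(d)$. Clip it to $[-K/\varepsilon,K/\varepsilon]$ and call the result $\hat\ell$. Clipping and numerical evaluation each change its mean by at most $\varepsilon$.

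Accept with probability $\frac12+\sigma\hat\ell\,\varepsilon/(2K)$. By Lemma A.1, the acceptance probabilities under the two laws differ by at least $2\varepsilon^2/K\ge d^{-C_2}$. The constant $C_2$ does not depend on the parameters chosen in Step 2.

**Step 2: producing the test input.** Let $r=\lfloor\sqrt d\rfloor$. Take the modulus $\bar q$ from Assumption 5.7, for a constant $C$ fixed below. We receive $(\mathsf A,\mathsf b)$ with $d$ rows, with entries represented in $\{0,\dots,\bar q-1\}$. Using independent uniform $V_j,V_j'\in[0,1)$, set

$$U_j=\sum_{l=1}^r\mathsf A_{jl}\,\bar q^{-l}+\bar q^{-r}V_j,\qquad w_j=\lfloor qU_j\rfloor,\qquad h_j=e^{2\pi i(\mathsf b_j+V_j')/\bar q}.$$

The $U_j$ are independent and uniform on $[0,1)$, so $w$ has the required law. Run the algorithm on $w$. Draw a uniform $\nu$ and a Haar element $g\in G_w$, and give the test the point

$$Y=\alpha_s\,g\,h\,x^\nu+\sqrt{\Delta_s}\,\xi.$$

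If $\mathsf b$ is uniform, then $h$ is Haar on $H$ and independent of $w$ and of the algorithm's output. Conditionally on those, $Y\sim Q_s$.

Now let $\mathsf b=\mathsf A\mathsf u+\mathsf e$, and define the integer $u'=\sum_l\mathsf u_l\,\bar q^{\,l-1}$. Modulo one, $\bar q^{\,l-1}U_j$ lies within $1/\bar q$ of $\mathsf A_{jl}/\bar q$. Also $|U_j-w_j/q|\le1/q$. The distance modulo one between $(\mathsf b_j+V_j')/\bar q$ and $w_ju'/q$ is therefore at most

$$\frac{|\mathsf e_j|+1+\|\mathsf u\|_1}{\bar q}+\frac{|u'|}{q}\le(r+3)\,r^{-C}.$$

Here we used $|u'|\le r\bar q^{\,r}=e^{O(\sqrt d\log d)}$ and $q=e^{\Omega(d)}$. It follows that

$$\|hx^\nu-g_{u'/q}\,x^\nu\|\le4\pi\sqrt d\,(r+3)\,r^{-C}.$$

The element $g_{u'/q}$ lies in $G_w$. So $g\,g_{u'/q}$ is Haar on $G_w$ and independent of $w$ and of the algorithm's output. If $h$ were replaced by $g_{u'/q}$, we would have $Y\sim P_s$ exactly. Comparing Gaussians with different means, this replacement costs at most $4\pi\sqrt{d/\Delta_s}\,(r+3)\,r^{-C}$ in total variation.

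Since $\Delta_s\ge1/\mathrm{poly}(d)$, we can choose $C$ so that this cost is below $d^{-C_2}/2$. The test then distinguishes the two cases with advantage at least $d^{-C_2}/2$ for infinitely many $d$. This contradicts Assumption 5.7. ∎
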